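# The Decision Delay of Regression-based Nonlinear Filters in $\mathbb{R}^N$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Locally monotonic, runlength-constrained and piecewise monotonic regression are used as nonlinear filters, but exact algorithms read the whole record before they produce an output. This paper determines how well a filter that looks only $D$ samples ahead can match them in worst-case absolute or squared error. For locally monotonic regression of degree $\alpha\ge4$ and $D\ge40\alpha$, the best ratio to the optimal error is $1+\Theta(\alpha^2/D)$. The same holds for runs of length at least $\alpha-1$. If the locally monotonic filter may lower the degree of its output by $s$, where $1\le s\le\alpha-3$, the best ratio is $\Theta(1+\alpha^3/(sD^2))$. For piecewise monotonic regression of degree $\alpha\ge4$, *no* finite delay gives a bounded ratio. This remains true when the filter may use shorter pieces, as long as they must be longer than $\alpha/2$, and the threshold $\alpha/2$ is exact. The lower bounds are unconditional and allow randomization. The upper bounds are attained by deterministic, time-varying filters with finite windows.

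## I. Introduction

A regression-based filter maps an input $\mathbf y\in\mathbb R^N$ to a solution of

$$\textbf{minimize}:\ c(\mathbf x)=\sum_{n}|y(n)-x(n)|^p$$
$$\textbf{subject to}:\ \mathbf x\in\Phi .$$

Here $p=1$ gives Least Absolute Error (LAE) regression and $p=2$ gives Least Squares (LS) regression. All results below hold for both. We write $c_J$ for the part of the sum over an index set $J$, and $\mathrm{OPT}(\mathbf y)$ for the minimum.

Sidiropoulos and Bro [1] developed algorithms for several sets $\Phi$. We study three of them, and index them by $M=\alpha-1$, where $\alpha$ is the degree used in [1].

- $\Lambda(M)$ consists of the *locally monotonic* sequences: every $M+1$ consecutive samples are monotone.
- $P(M)$ consists of the *runlength-constrained* sequences: concatenations of constant pieces of length at least $M$.
- $\Pi(M)$ consists of the *piecewise monotonic* sequences, introduced in [1]: concatenations of monotone pieces of length at least $M$.

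The dynamic programs of [1] fix their output by backtracking from the end of the record. A median filter, by contrast, can run on a live signal. We ask how far regression can be improved in this respect, whatever the amount of computation.

*Definition 1:* A *filter with delay $D$* computes $x(n)$ from $N$, the samples $y(k)$ with $k\le n+D$, and a random seed independent of $\mathbf y$. For $\Phi\subseteq\Psi$, let $\rho(\Phi,\Psi,D)$ be the infimum of the numbers $\rho$ for which some such filter always has its output in $\Psi$ and satisfies
$$\mathbb E\,c(\mathbf x)\le\rho\cdot \mathrm{OPT}(\mathbf y)\qquad\text{for all }N>M\text{ and all }\mathbf y .$$
The optimum is taken over $\Phi$. If there is no such number, the infimum is $\infty$. We abbreviate $\rho(\Phi,\Phi,D)$ to $\rho(\Phi,D)$.

The constraints $\Lambda(M)$ and $P(M)$ involve only $M+1$ samples at a time, so one might expect a delay of a few multiples of $M$ to suffice. We show that, for $M\ge3$ and small $\varepsilon$, a ratio of $1+\varepsilon$ takes a delay of order $M^2/\varepsilon$. For $\Lambda(M)$, giving up a single unit of degree lowers the delay needed for a constant ratio from order $M^2$ to order $M^{3/2}$. Piecewise monotonic regression was proposed in [1] as a more tractable relaxation. It turns out to be the one that cannot be approximated with any finite delay.

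### A. Organization

Section II turns a method for joining two feasible sequences into a filter. Section III treats locally monotonic regression. It covers background (III-A), earlier work (III-B), the lower bound (III-C), a feasibility criterion (III-D), the matching filter (III-E), and outputs of lower degree (III-F). Section IV treats piecewise monotonic regression, and Section V runlength-constrained regression. Section VI concludes.

## II. A General Splicing Result

*Definition 2:* The pair $\Phi\subseteq\Psi$ can be *spliced with width $w$ and factor $\kappa$* if there is a rule of the following kind. It is given $\mathbf u,\mathbf v\in\Phi$, an interval $J$ of $w$ indices with at least $w$ indices of the record on either side, and the values of $\mathbf y$ on $J$. It returns values $z(n)$, $n\in J$, and has two properties.

(a) $c_J(\mathbf z)\le\kappa\,\big(c_J(\mathbf u)+c_J(\mathbf v)\big)$.

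(b) Let $\mathbf x_0,\dots,\mathbf x_r\in\Phi$, and let $J_1<\dots<J_r$ be such intervals, separated by at least $w$ indices. Form the sequence that equals $\mathbf x_0$ before $J_1$, $\mathbf x_j$ between $J_j$ and $J_{j+1}$, and $\mathbf x_r$ after $J_r$, and that is given on $J_j$ by the rule applied to $\mathbf x_{j-1},\mathbf x_j$. This sequence belongs to $\Psi$.

*Lemma 1:* Let $\Phi$ be a finite union of closed polyhedra, and suppose that $\Phi\subseteq\Psi$ can be spliced with width $w$ and factor $\kappa$. For $D\ge10w$,
$$\rho(\Phi,\Psi,D)\le1+8\kappa w/D .$$
The bound is attained by a deterministic filter in which $x(n)$ depends only on the $y(k)$ with $|k-n|\le D$.

*Proof:* Put $Q=\lfloor D/2\rfloor$ and $L=Q-2w$, so that $L\ge D/4$. If $N<2Q$, output the regression itself. Otherwise let $r=\lfloor N/Q\rfloor-1$. For $1\le j\le r$, let $J_j$ be an interval of $w$ indices whose first index is uniform on $\{jQ,\dots,jQ+L-1\}$. It lies in $R_j=[jQ,\,jQ+L+w-2]$. These regions are separated from each other, and from the ends, by at least $w$ indices.

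For $0\le j\le r$ define the weights
$$a_j(n)=\Pr[\,n\text{ lies strictly between }J_j\text{ and }J_{j+1}\,]+\kappa\Pr[\,n\in J_j\cup J_{j+1}\,],$$
where $J_0$ and $J_{r+1}$ are empty intervals at the two ends of the record. Then $a_j$ vanishes outside $[jQ,(j+2)Q)$, and
$$\sum_ja_j(n)\le1+2\kappa w/L .$$

Let $\mathbf x_j$ minimize $\sum_na_j(n)|y(n)-x(n)|^p$ over $\Phi$, with ties broken by a fixed rule that uses only the samples of positive weight. A minimizer exists, since the objective is nonnegative and is convex quadratic or piecewise linear. Splice $\mathbf x_0,\dots,\mathbf x_r$ on $J_1,\dots,J_r$. By (b) the result is in $\Psi$. By (a) its expected cost is at most
$$\sum_j\sum_na_j(n)|y(n)-x_j(n)|^p\le\sum_j\sum_na_j(n)|y(n)-x^*(n)|^p\le\Big(1+\frac{2\kappa w}L\Big)\mathrm{OPT}(\mathbf y),$$
where $\mathbf x^*$ is a regression of the whole record.

The output on $R_j$ depends on the position of $J_j$ but not on the other positions. Outside the regions it depends on none of them. We may therefore give each $J_j$ the position that minimizes $c_{R_j}$. The output on $R_j$ then depends only on the samples in $[(j-1)Q,(j+2)Q)$. Where the output is copied from $\mathbf x_j$ outside the regions, it depends only on the samples in $[jQ,(j+2)Q)$. In both cases these samples are within $2Q\le D$ of $n$. ■

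Averaging over the position of a cut is the shifting technique [12], which also underlies averaged fixed-horizon control [10], [11]. Here the average is built into the weights. This lets the filter choose its cuts deterministically, without knowing where the optimal solution incurs its error.

## III. Locally Monotonic Regression with Bounded Delay

### A. Background

Let *edge $n$* join samples $n$ and $n+1$. It is an *up-edge* of $\mathbf x$ if $x(n)<x(n+1)$, and a *down-edge* if $x(n)>x(n+1)$. A sequence is in $\Lambda(M)$ exactly when every up-edge is at distance at least $M$ from every down-edge. In particular, $P(M)\subseteq\Lambda(M)$. Locally monotonic sequences arose as the roots of median filters [5], and regression onto them is due to Restrepo and Bovik [2].

In the examples below we translate the index set of the record whenever convenient.

### B. Previous Approaches

The following lines of work are the closest to ours.

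- The algorithms of [1]–[4] treat the record as a block. A windowed form of locally monotonic regression was proposed in [6].
- Viterbi decoders commonly truncate their survivors after a small multiple of the constraint length [7]. This practice rests on an error model for the channel.
- Decoding under a latency constraint is studied in [8]. Garg and Pichkhadze [9] give worst-case bounds in terms of the latency and the diameter of the state graph. Their ratio compares total rewards, and does not control the ratio of errors when the optimal error is small.
- Online optimization with predictions [10], [11] gives ratios that tend to one as the lookahead grows, under assumptions that relate switching costs to per-step costs. Our constraints are hard, and Section IV shows that this conclusion can then fail.

We know of no earlier bound, in either direction, on the delay needed to approximate the regressions considered here.

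### C. A Quadratic Lower Bound

*Theorem 1:* Let $M\ge3$, $D\ge0$, and let $\Phi$ be $\Lambda(M)$ or $P(M)$. Then
$$\rho(\Phi,D)\ \ge\ 1+\frac{M(M-2)}{48\,(D+M)} .$$

The input is a square wave whose transitions can all be placed early or all be placed late. Late is slightly cheaper, but returning from late to early destroys a whole run. The resulting dilemma is of the rent-or-buy type [13].

*Proof:* Put $K=\lfloor D/M\rfloor+1$, $r=2K$ and $\sigma_j=(-1)^j$, and let $\gamma\in(0,1]$ be chosen below. On the indices $-M,\dots,(r+1)M$ define $\mathbf y$ as follows:

- $y(n)=\gamma$ for $n\le0$, and $y(n)=0$ for $n>rM$;
- for $1\le j\le r$, $y(jM)=\sigma_j\gamma$, and $y(n)=\sigma_j$ on *core $j$*, which is the set $(j-1)M<n<jM$.

Let $\mathbf y'$ agree with $\mathbf y$ for $n<rM$ and equal $-\sigma_rH$ for $n\ge rM$, where $H$ is large.

Let $\theta=\min_\mu\{(M-1)|1-\mu|^p+|\mu|^p\}$, so that $0<\theta\le1$, and put
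$$c_-=\theta(1-\gamma)^p,\qquad c_+=\theta(1+\gamma)^p .$$
Joining each core to the sample after it, or each core to the sample before it, gives sequences in $P(M)$. They show that
$$\mathrm{OPT}(\mathbf y)\le rc_-,\qquad \mathrm{OPT}(\mathbf y')\le rc_+ .$$
Both bounds are at most $8K$. Choose the largest $\gamma\le1$ with $r(c_+-c_-)\le(M-2)/2$.

Consider any $\mathbf x\in\Lambda(M)$, and write $z_j=\sigma_jx(jM)$. The samples $(j-1)M,\dots,jM$ are monotone. Hence on core $j$,
$$\sigma_jx(n)\le\mu_j:=\max(z_j,-z_{j-1}).$$
With respect to $\mathbf y$, each core is of one of three types.

- *Lost:* $\mu_j\le0$. The core costs at least $M-1\ge c_-+M-2$.
- *Late:* $\mu_j=z_j>0$. The core and sample $jM$ together cost at least $c_-$.
- *Early:* $\mu_j=-z_{j-1}>\max(z_j,0)$. The core and sample $(j-1)M$ together cost at least $c_+$.

No sample is charged twice, because core $j$ uses sample $jM$ only if $z_j>0$, and core $j+1$ uses it only if $z_j<0$. If $z_r\le0$, the same charges are valid for $\mathbf y'$. Also, if $z_{j-1}>0$ and core $j$ is not lost, then $z_j>0$.

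Since $KM+D<rM$, the filter produces the same $z_K$ on both inputs. Let $q=\Pr[z_K>0]$.

Suppose that $z_K>0$ and the input is $\mathbf y'$. Either $z_r>0$, which costs at least $H^p$, or $z_r\le0$ and some core is lost. For large $H$, the cost in both cases is at least
$$rc_-+M-2\ \ge\ \mathrm{OPT}(\mathbf y')+(M-2)/2 .$$

Suppose that $z_K\le0$ and the input is $\mathbf y$. Either some core is lost, or $z_1,\dots,z_K\le0$ and the first $K$ cores are early. The cost therefore exceeds $\mathrm{OPT}(\mathbf y)$ by at least $\min\{M-2,\,K(c_+-c_-)\}$. If $\gamma<1$, this excess is $(M-2)/4$. If $\gamma=1$, it is positive while $\mathrm{OPT}(\mathbf y)=0$, so a finite ratio forces $q=1$.

The output is feasible, so its cost is never below the optimum. A filter with ratio $\rho$ thus satisfies
$$8K(\rho-1)\ \ge\ (M-2)\max\Big\{\frac q2,\frac{1-q}4\Big\}\ \ge\ \frac{M-2}6 .$$
Finally, $K\le(D+M)/M$. ■

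### D. Locally Monotonic Sequences in a Tube

For the upper bounds we need to know when a locally monotonic sequence fits between two given sequences $\mathbf f\le\mathbf g$. Tubes were used algorithmically in [2]. We need an explicit criterion.

A pair of indices $a<b$ is a *rise* if $g(a)<f(b)$, and a *fall* if $f(a)>g(b)$. Its edges are $a,\dots,b-1$. A *zigzag of order $q$* is a list $n_0<\dots<n_{q+1}$ whose consecutive pairs are alternately rises and falls, starting with either kind.

*Lemma 2:* There is a $\mathbf z\in\Lambda(m)$ with $\mathbf f\le\mathbf z\le\mathbf g$ if and only if every zigzag of every order $q$ satisfies $n_{q+1}-n_0>qm$.

*Proof:* A sequence in the tube has an up-edge in each rise and a down-edge in each fall. In a zigzag, this gives $q+1$ edges of alternating directions, each at least $m$ after the preceding one. This proves necessity.

For sufficiency, call a rise or fall *minimal* if it contains no other pair of the same kind. We first show that a minimal rise $(a,b)$ and a minimal fall $(a',b')$ share no edge. Suppose they do. By symmetry we may assume $a\le a'<b$. Minimality of the rise gives $f(a')\le g(a)$, whence
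$$g(b')<f(a')\le g(a)<f(b).$$
If $b'\le b$, minimality of the rise gives $g(b')\ge f(b)$. If $b<b'$, minimality of the fall gives the same. Either is a contradiction.

The minimal pairs, listed from left to right, therefore form groups $G_1,G_2,\dots$ of alternating kinds, each lying wholly before the next. Let $l_i$ be the largest first edge, and $r_i$ the smallest last edge, among the pairs of $G_i$. Define
$$A_1=1,\qquad B_i=\max(A_i,l_i),\qquad A_{i+1}=B_i+m .$$

We claim that $A_i\le r_i$. This is clear for $i=1$. For $i>1$ we have $A_i=l_k+(i-k)m$ for some $k<i$. Take a pair of $G_k$ with first edge $l_k$, a pair of $G_i$ with last edge $r_i$, and one pair from each group in between. Where a rise is followed by a fall, replace the two facing endpoints by the one with larger $f$. Where a fall is followed by a rise, replace them by the one with smaller $g$. This gives a zigzag of order $i-k$ from $l_k$ to $r_i+1$. By hypothesis $r_i+1-l_k>(i-k)m$, which proves the claim.

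Label the edges in $[A_i,B_i]$ "up" if $G_i$ consists of rises, and "down" otherwise. Every pair of $G_i$ meets this interval, because $l_i\le B_i$ and $A_i\le r_i$. So every rise contains an up label and every fall contains a down label. Opposite labels are at least $m$ apart.

Write $a\preceq b$ if $a\le b$ and there is no down label between them, or if $a\ge b$ and there is no up label between them. This relation is reflexive and transitive, and $a\preceq b$ implies $f(a)\le g(b)$. Put
$$z(b)=\max_{a\preceq b}f(a).$$
Then $\mathbf f\le\mathbf z\le\mathbf g$. Moreover, $\mathbf z$ increases only at up labels and decreases only at down labels, so $\mathbf z\in\Lambda(m)$. ■

### E. A Matching Filter

The next lemma allows the output to have a lower degree, as needed in Section III-F.

*Lemma 3:* Let $0\le s\le M-2$, and let $K$ be a positive multiple of $4$. The pair $\Lambda(M)\subseteq\Lambda(M-s)$ can be spliced with
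$$w=KM,\qquad \kappa=2+\frac{16M}{K(1+sK)} .$$

*Proof:* Put $\omega(n)=|u(n)-y(n)|^p+|v(n)-y(n)|^p$, and let $\Omega_I$ be its sum over a set $I$. Divide $J$ into intervals of $4M$ indices, and choose one of them, $W$, with $\Omega_W\le4\Omega_J/K$. Define $h\ge0$ by
$$h^p=\frac{\Omega_W}{2(1+sK)} .$$
Since $|u(n)-v(n)|^p\le2^{p-1}\omega(n)$,
$$|u(n)-v(n)|>2h\quad\text{for at most }sK\text{ indices }n\in W. \tag{1}$$

Consider the tube that consists of

- the single value $u(n)$ to the left of $J$, and the single value $v(n)$ to the right of $J$;
- the interval between $u(n)$ and $v(n)$ on $J\setminus W$;
- that interval widened by $h$ on each side on $W$.

Thus $\mathbf u$ lies in the tube up to the end of $J$, and $\mathbf v$ lies in it from the start of $J$. We verify the condition of Lemma 2 for $m=M-s$.

Take a zigzag $n_0<\dots<n_{q+1}$. If $\mathbf u$ or $\mathbf v$ lies in the tube throughout its range, its span $n_{q+1}-n_0$ exceeds $qM$. Otherwise $n_0$ is to the left of $J$ and $n_{q+1}$ is to the right, so the span exceeds $KM$. This settles the case $q\le K$. For $q>K$ it is enough to show that
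$$n_{q+1}-n_0>qM-sK. \tag{2}$$

*Case 1: $n_k,n_{k+1}\in W$ for some $k$.* By symmetry, let this pair be a rise. Among its edges, let $e$ be the first up-edge of $\mathbf u$, and $e'$ the last up-edge of $\mathbf v$. For $e'<n\le e$ we have $u(n)\le u(n_k)$ and $v(n)\ge v(n_{k+1})$, so $v(n)-u(n)>2h$. By (1), $e-e'\le sK$.

The alternating edges of $\mathbf u$ in pairs $0,\dots,k$ give $e\ge n_0+kM$. Those of $\mathbf v$ in pairs $k,\dots,q$ give $n_{q+1}>e'+(q-k)M$. Together these prove (2).

*Case 2: $W$ contains at most one $n_k$.* Then $2M$ consecutive indices of $W$ lie strictly between some $n_k$ and $n_{k+1}$, so $n_{k+1}-n_k>2M$. The edges of $\mathbf u$ give $n_k-n_0\ge(k-1)M$. The edges of $\mathbf v$ give $n_{q+1}-n_{k+1}\ge(q-k-1)M$. Again (2) follows.

Lemma 2 now provides $\mathbf z\in\Lambda(M-s)$ in the tube. On $J\setminus W$ we have $|z(n)-y(n)|^p\le\omega(n)$. On $W$ we have $|z(n)-y(n)|^p\le2(\omega(n)+h^p)$. Hence
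$$c_J(\mathbf z)\le2\Omega_J+8Mh^p\le\kappa\,\Omega_J ,$$
which is (a). Any $M+1$ consecutive samples meet at most one splicing interval, so (b) holds too. ■

*Theorem 2:* For $M\ge2$ and $D\ge40M$,
$$\rho(\Lambda(M),D)\le1+160M^2/D .$$

*Proof:* Apply Lemmas 1 and 3 with $s=0$ and $K=4$, so that $w=4M$ and $\kappa=2+4M$. ■

*Corollary 1:* For $M\ge3$ and $0<\varepsilon\le1$, a ratio of $1+\varepsilon$ for $\Lambda(M)$ requires $D\ge M(M-2)/(48\varepsilon)-M$, and is achieved whenever $D\ge160M^2/\varepsilon$.

The filter of Lemma 1 is time-varying, and this cannot be avoided in general. Let $M$ be even, and take a long input that alternates $M/2$ samples of $+1$ with $M/2$ samples of $-1$. Away from the ends, a deterministic time-invariant filter with a finite window gives an output of period $M$. If that output is in $\Lambda(M)$, it is constant, and costs at least $1$ per sample. Runs of length $3M/2$ cost only $2/3$ per sample for LAE and $8/9$ for LS. Such a filter therefore has ratio at least $3/2$ or $9/8$, respectively, whatever its window.

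### F. Trading Degree for Delay

If the runs of the output may be shorter by $s$, a lag of $j$ samples can be worked off over $j/s$ runs. This changes the exponent.

*Theorem 3:* Let $1\le s\le M-2$ and $D\ge40M$. Then
$$\max\Big\{\frac12,\ \frac{M^3}{16\,s\,(D+2M)^2}\Big\}\ \le\ \rho\big(\Lambda(M),\Lambda(M-s),D\big)\ \le\ 3+\frac{2560\,M^3}{sD^2}.$$
If $D\ge80M^{3/2}/\sqrt s$, the ratio is also at most $1+160M^{3/2}/(\sqrt s\,D)$.

*Proof:* For $D\ge10KM$, Lemmas 1 and 3 bound the ratio by
$$1+\frac{16KM}D+\frac{128M^2}{sKD}.$$
The choice $K=4\lfloor D/(40M)\rfloor$, which is at least $D/(20M)$, gives the first upper bound. The choice $K=4\lceil\sqrt{M/s}\,\rceil$ gives the second.

For the bound $1/2$, take a unit impulse in the interior of the record, so that $\mathrm{OPT}\le1$. The output is monotone on the three samples centered at the impulse. One neighbor is therefore at least as high as the center, and these two samples cost at least $2^{1-p}$.

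For the remaining bound, put $q=\lfloor D/M\rfloor+2$ and $j=qs+1\le2qs$. It suffices to prove $\rho\ge M/(16sq^2)$. If $j>M/2$, this quantity is below $1/2$, so assume $j\le M/2$.

On the indices $1-2M,\dots,(q+1)M$, let $y(n)=1$ for $n\le0$, and let $y(n)=(-1)^k$ on the block $(k-1)M<n\le kM$. Let $\mathbf y'$ agree with $\mathbf y$ for $n\le qM-j$ and equal $(-1)^{q+1}M$ afterwards. Moving the first $q$ transitions of $\mathbf y'$ earlier by $j$ samples gives a sequence in $P(M)$. Hence $\mathrm{OPT}(\mathbf y')\le4qj$.

Since $\mathrm{OPT}(\mathbf y)=0$, a filter with finite ratio reproduces $\mathbf y$ almost surely. Since $D\le qM-j$, it outputs $x(0)=1$ on $\mathbf y'$ too.

Suppose that its cost on $\mathbf y'$ is below $M/2$. Each of the first $q$ blocks has at least $M/2$ samples with index at most $qM-j$, so at one of them $\mathbf x$ has the sign of $\mathbf y'$. The signs also agree at $qM-j+1$. Together with index $0$, these indices form a zigzag of order $q$ for the tube $\mathbf f=\mathbf g=\mathbf x$. Its span is $qM-j+1=q(M-s)$, which contradicts Lemma 2. Therefore
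$$\rho\ge\frac{M}{8qj}\ge\frac M{16sq^2}.\qquad ■$$

## IV. Piecewise Monotonic Regression with Bounded Delay

### A. An Exact Threshold

*Theorem 4:* Let $M\ge3$ and $1\le m\le M$.

(i) If $2m>M+1$, then $\rho(\Pi(M),\Pi(m),D)=\infty$ for every $D$. In particular, $\rho(\Pi(M),D)=\infty$.

(ii) If $2m\le M+1$, then $\rho(\Pi(M),\Pi(m),D)\le1+40M/D$ for $D\ge50M$.

*Proof:* (i) Note that $m\ge3$. Choose $r\ge1$ with $rM\ge D$, and let $H>0$. On the indices $-2M,\dots,(r+2)M$, let $\mathbf y$ be zero except for the impulses
$$y(kM)=H,\qquad 0\le k\le r,$$
and a small dip $y(-1)=-1$. Starting a new piece at every impulse shows that $\mathbf y\in\Pi(M)$.

Obtain $\mathbf y'$ from $\mathbf y$ by adding a large dip, $y'(rM+1)=-H$. Obtain $\mathbf y''$ from $\mathbf y'$ by removing the small dip. Ending a piece at every impulse shows that $\mathbf y''\in\Pi(M)$. Hence $\mathrm{OPT}(\mathbf y')\le1$.

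A filter with finite ratio reproduces $\mathbf y$ almost surely. On $\mathbf y'$ it therefore outputs
$$x(-2)=0,\qquad x(-1)=-1,\qquad x(0)=H .$$
Suppose that all its errors on $\mathbf y'$ are smaller than $H/2$, and divide $\mathbf x$ into monotone pieces of length at least $m$. Every impulse is a strict local maximum of $\mathbf x$, so it either starts or ends its piece. Impulse $0$ cannot end a piece, since the three values above are not monotone. So it starts one.

If impulse $k$ started a piece and impulse $k+1$ ended one, the $M+1$ samples from $kM$ to $(k+1)M$ would be a union of pieces. They are not monotone, and they are too few for two pieces. By induction, impulse $r$ starts a piece. But $x(rM),x(rM+1),x(rM+2)$ are not monotone, a contradiction.

The ratio is thus at least $(H/2)^p$, and $H$ is arbitrary.

(ii) We splice with $w=5M$ and $\kappa=1$. By subdividing long pieces, fix for each member of $\Pi(M)$ a division into monotone pieces of lengths between $M$ and $2M-1$. Call the last index of a piece a *cut*.

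Let $b$ be the first cut of $\mathbf u$ at or after $\min J-1$. Let $b'$ be the first cut of $\mathbf v$ at or after $b+m$. Then $b'\in J$. Keep the pieces of $\mathbf u$ up to $b$, and those of $\mathbf v$ after $b'$. Fill the gap as follows.

- If $b'\le b+M$, use $\mathbf u$ on $(b,b']$. This is a monotone piece of length at least $m$.
- Otherwise use $\mathbf u$ on $(b,b+m]$ and $\mathbf v$ on $(b+m,b']$. Both pieces are monotone, and the second has length at least $M+1-m\ge m$.

Each sample comes from $\mathbf u$ or $\mathbf v$, which gives (a). The fixed divisions are retained outside $(b,b']\subseteq J$, which gives (b). Now apply Lemma 1. ■

In the example, every segment of $\mathbf y'$ with at most $rM+2$ samples is also a segment of $\mathbf y$ or of $\mathbf y''$. Yet $\mathbf y'\notin\Pi(M)$, and $r$ is arbitrary. So, although [1] lists piecewise monotonicity among the local constraints, for $M\ge3$ it cannot be tested on windows of any fixed length.

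### B. Alternating Trends

The definition of piecewise monotonicity in [1] lets each piece have either direction, while the dynamic program of [1] makes the directions alternate. Let $\Pi^{\rm alt}(M)$ be this smaller set. The obstruction persists.

*Proposition 1:* For $M\ge3$ and every $D$, $\rho(\Pi^{\rm alt}(M),\Pi(M),D)=\infty$. Hence also $\rho(\Pi^{\rm alt}(M),D)=\infty$.

*Proof:* Use the same index set as in Theorem 4, with $rM>D$. Let $\mathbf y$ be zero except for $y(1-M)=-1$ and $y(kM)=(-1)^kH$, $0\le k\le r$. Ending pieces at $-M,0,M,\dots,rM$ shows that $\mathbf y\in\Pi^{\rm alt}(M)$.

Obtain $\mathbf y'$ by adding an impulse $(-1)^{r+1}H$ at $(r+1)M-1$. If the small impulse is removed from $\mathbf y'$, starting pieces at $0,M,\dots,(r+1)M$ gives a member of $\Pi^{\rm alt}(M)$. So $\mathrm{OPT}(\mathbf y')\le1$.

As before, a filter with finite ratio copies $\mathbf y'$ up to index $1$. If all its errors are below $H/2$, every impulse is a strict extremum of the output, and so is not interior to a piece. The small impulse then forces a piece to start at $1-M$ or $2-M$. That piece reaches index $0$ and must end there. By induction, pieces end at $M,2M,\dots,rM$. The next piece has the last impulse in its interior, a contradiction. The ratio is again at least $(H/2)^p$. ■

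## V. Runlength-Constrained Regression with Bounded Delay

Theorem 1 already covers $P(M)$, and it is sharp here as well.

*Theorem 5:* For $M\ge2$ and $D\ge20M$,
$$\rho(P(M),D)\le1+2600M^2/D .$$

*Proof:* We splice with $w=2M$. Let $\Omega=c_J(\mathbf u)+c_J(\mathbf v)$, and let $E$ be the largest absolute error of $\mathbf u$ or $\mathbf v$ on $J$. Then $E^p\le\Omega$.

If both sequences jump at the same edge inside $J$, switch from $\mathbf u$ to $\mathbf v$ there. The cost on $J$ is at most $\Omega$.

Otherwise $\mathbf v$ is constant across each jump of $\mathbf u$ inside $J$. Each such jump therefore has size at most $4E$, and there are at most two. Choose $a$ in the first half of $J$ such that $\mathbf u$ is constant on the $M$ samples ending at $a$. One can take the end of a run if there is one in that half, and the last index of that half otherwise. Symmetrically, choose $b$ in the second half such that $\mathbf v$ is constant on the $M$ samples starting at $b$.

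Follow $\mathbf u$ up to $a$, hold the value $u(a)$ until $b-1$, and then follow $\mathbf v$. The result is in $P(M)$. Its errors between $a$ and $b$ are at most $9E$, so (a) holds with $\kappa=1+162M$.

Membership in $P(M)$ is decided on windows of $M+1$ samples, including those at the two ends, so (b) holds. Lemma 1 completes the proof. ■

## VI. Conclusions

For $\alpha\ge4$ and $D\ge40\alpha$, we have determined up to absolute constants what a delay of $D$ costs in locally monotonic and runlength-constrained regression. The delay needed for a given accuracy is quadratic in the constraint length. For locally monotonic regression, the exponent for a constant ratio drops to $3/2$ once the output may lose one unit of degree.

Piecewise monotonic regression behaves differently. Removing the plateau constraint decouples the dynamic program of [1], but it also lets an arbitrarily small feature govern the fit arbitrarily far away. A bounded ratio with finite delay becomes possible exactly when the minimum piece length of the output is at most $\alpha/2$.

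These are worst-case statements, and we have not optimized the constants. The sharp constant in Theorems 1 and 2, the locally monotonic case $\alpha=3$, and the delay needed under a stochastic noise model are left open.
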